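# A linearly convergent inertial hybrid algorithm for equilibrium and fixed point problems with an error bound and a finite-dimensional solution set

Claude

*Autonomous unpublished manuscript*

## Abstract

Alansari, Farid and Ali proved that an inertial hybrid method converges strongly to the Bregman nearest common solution of a generalized equilibrium problem and a fixed point problem in a Banach space. Their theorem gives no rate. We add one evaluation of the mapping and one of the resolvent to each iteration. Strong convergence is preserved under their hypotheses. If the cuts also satisfy a linear error bound with constant $\kappa$, and the solution set has finite dimension $k$, then the Bregman distance to the nearest solution decreases like $\exp(-cn/((k+1)(k+\kappa^q)))$, where $q$ is a convexity exponent of the space. The space may be infinite-dimensional, the solution set may have any convex shape, and $k$ need not be known. In infinite-dimensional Hilbert spaces, for $\kappa\ge2$ and $1\le k\le\kappa^2$, the exponent is optimal among deterministic methods up to an absolute factor. The bounds count evaluations, not arithmetic operations.

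**MSC:** 47H09; 47J25; 65K15; 90C60

**Keywords:** Generalized equilibrium problem; Bregman relatively nonexpansive mapping; Inertial hybrid method; Error bound; Linear convergence

## 1 Introduction

Let $K$ be a nonempty closed convex subset of a real reflexive Banach space $Y$, and let $G,b:K\times K\to\mathbb R$. The generalized equilibrium problem (GEP) asks for $u\in K$ such that

$$G(u,v)+b(u,v)-b(u,u)\ge0,\qquad\forall v\in K.\tag{1.1}$$

For $b=0$ this is the equilibrium problem of Blum and Oettli [1], which includes convex minimization and monotone variational inequalities. Given a mapping $T:K\to K$ with fixed point set $F(T)$, put

$$\Omega=\operatorname{Sol}(\mathrm{GEP}(1.1))\cap F(T).$$

We seek the point $\hat x=\operatorname{proj}^g_\Omega x_0$ of $\Omega$ that is nearest to a given $x_0$ in a Bregman distance $D_g$.

The hybrid method for such problems goes back to Haugazeau [2]. It was developed in Hilbert spaces in [3, 4] and in Banach spaces in [5–7]. In 2022, Alansari, Farid and Ali [8] studied the inertial scheme

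$$\begin{cases}
u_n=x_n+\theta_n(x_n-x_{n-1}),\\
v_n=\nabla g^*(\alpha_n\nabla g(u_n)+(1-\alpha_n)\nabla g(Tu_n)),\\
w_n=\nabla g^*(\beta_n\nabla g(Tu_n)+(1-\beta_n)\nabla g(v_n)),\\
z_n=\operatorname{res}^g_{G,b}w_n,\qquad x_{n+1}=\operatorname{proj}^g_{C_n\cap Q_n}x_0,
\end{cases}\tag{1.2}$$

with $C_n,Q_n$ as in (4.1) below. They proved that $x_n\to\hat x$ when $T$ is Bregman relatively nonexpansive [8, Theorem 4.1]. A recent theorem of Uba [9] treats countable families of constraints by shrinking projections. Neither theorem estimates the speed of convergence.

Rates are usually derived from error bounds. Under a linear error bound, projection methods in a Hilbert space converge linearly to *some* solution [10]. That solution is the nearest one when $\Omega$ is affine, but not in general; see [11] for Bregman projections onto subspaces.

For the *nearest* solution, the general rates known to us are sublinear. In 2015, Pang [12] obtained $O(1/n)$ in objective value for a Haugazeau-type method. In 2026, Barros et al. [13] obtained $O(n^{-1/2})$ in norm for Halpern's iteration $x_{n+1}=t_nx_0+(1-t_n)Tx_n$. That iteration cannot converge linearly when $x_0\ne\hat x$ and $\sum t_n=\infty$, because

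$$t_n\|x_0-\hat x\|\le\|x_{n+1}-\hat x\|+\|x_n-\hat x\|.$$

Faster rates are known under further structure. Dykstra's algorithm is linear for explicitly given polyhedra [14]. Davis and Jiang [15] obtain a local, nearly linear rate for minimization in the presence of a smooth active manifold. Cutting plane methods are linear in $\mathbb R^d$, at a rate that degenerates as $d\to\infty$ [16].

We show that, under a linear error bound, the dimension of the solution set can replace the dimension of the space. Theorem 4.1 adds one test point to each iteration of (1.2). It contains [8, Theorem 4.1], and it gives an explicit linear rate when Assumption 2.3 holds and $\dim\Omega<\infty$. The constants in that assumption are inputs of the method, and Corollary 5.2 removes them at the price of a slower linear rate.

Theorem 4.2 is a lower bound. In an infinite-dimensional Hilbert space with $\kappa\ge2$ and $1\le k\le\kappa^2$, the two theorems show that the deterministic complexity of finding $\hat x$ to a small accuracy $\varepsilon$ has exact order $k\kappa^2\log(1/\varepsilon)$.

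The main tool is Lemma 3.1, a version of Grünbaum's inequality [17] for averages of nearest points in a Banach space. Its proof adapts a known Jensen-type argument for the log-concave form of that inequality (for the statement see [18]). We also use restarts as in [19], a triangular determinant argument from the theory of greedy bases [20], and resisting oracles [16].

## 2 Preliminaries

As in [8], $g:Y\to\mathbb R$ is a Legendre function with $g(u)/\|u\|\to\infty$ as $\|u\|\to\infty$. On bounded sets it is bounded, uniformly Fréchet differentiable and totally convex. Thus $\nabla g:Y\to Y^*$ is a bijection with inverse $\nabla g^*$. We write

$$D_g(u,w)=g(u)-g(w)-\langle\nabla g(w),u-w\rangle.$$

For a nonempty closed convex set $P$, the point $\operatorname{proj}^g_Pw$ minimizes $D_g(\cdot,w)$ over $P$.

**Lemma 2.1** ([21–23]).

(i) *The maps $g$ and $\nabla g$ are bounded and uniformly continuous on bounded sets. For bounded sequences, the conditions $D_g(s_n,t_n)\to0$, $\|s_n-t_n\|\to0$ and $\|\nabla g(s_n)-\nabla g(t_n)\|\to0$ are equivalent.*

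(ii) *The functions $D_g(\cdot,w)$ and $D_g(w,\cdot)$ have bounded sublevel sets.*

(iii) *The function $\xi\mapsto D_g(p,\nabla g^*(\xi))$ is convex.*

(iv) *A point $v\in P$ equals $\operatorname{proj}^g_Pw$ if and only if $\langle\nabla g(w)-\nabla g(v),z-v\rangle\le0$ for all $z\in P$. In that case $D_g(z,v)+D_g(v,w)\le D_g(z,w)$ for all $z\in P$.*

**Definition 2.1.** A mapping $T:K\to K$ is *Bregman relatively nonexpansive* if $F(T)\neq\emptyset$, if $D_g(p,Tu)\le D_g(p,u)$ for all $p\in F(T)$ and $u\in K$, and if $u_n\rightharpoonup u$ and $\|u_n-Tu_n\|\to0$ together imply $u\in F(T)$.

**Assumption 2.1.** For all $u,v,w\in K$: $G(u,u)=0$; $G(u,v)+G(v,u)\le0$; $\limsup_{t\downarrow0}G(tw+(1-t)u,v)\le G(u,v)$; and $G(u,\cdot)$ is convex and lower semicontinuous.

**Assumption 2.2.** The bifunction $b$ is continuous and convex in its second argument, and $b(u,u)-b(u,v)-b(v,u)+b(v,v)\ge0$ for all $u,v\in K$.

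Under these assumptions, $\Phi(u,v)=G(u,v)+b(u,v)-b(u,u)$ also satisfies Assumption 2.1.

**Lemma 2.2** ([1, 7, 8]). *Let Assumptions 2.1 and 2.2 hold, and let $T$ be Bregman relatively nonexpansive.*

(i) *For each $w\in Y$ there is exactly one $z=\operatorname{res}^g_{G,b}w\in K$ such that $\Phi(z,v)+\langle\nabla g(z)-\nabla g(w),v-z\rangle\ge0$ for all $v\in K$.*

(ii) *This point satisfies $D_g(p,z)+D_g(z,w)\le D_g(p,w)$ for every solution $p$ of (1.1).*

(iii) *A point $p\in K$ solves (1.1) if and only if $\Phi(v,p)\le0$ for all $v\in K$.*

(iv) *The set $\Omega$ is closed and convex.*

From now on the hypotheses of Lemma 2.2 are in force, $\Omega\ne\emptyset$, and $x_0\in K$. We put $h=D_g(\cdot,x_0)$ and $\hat x=\operatorname{proj}^g_\Omega x_0$.

The assumptions on $g$ force $Y$ to be superreflexive [24, 25]. By Pisier's theorem [26], $Y$ has an equivalent norm such that, for some $q\ge2$ and $\mu>0$,

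$$\Big\|\frac{x+y}2\Big\|^q\le\frac{\|x\|^q+\|y\|^q}2-\frac\mu2\|x-y\|^q.$$

We fix such a norm. The usual norm works with $q=2$, $\mu=1/2$ in a Hilbert space, and with $q=\max\{p,2\}$ in $L^p$, $1<p<\infty$. The constants $c_0,c_1,c_2$ below depend only on $q$ and $\mu$.

Write $d$ for the norm distance and $B_r$ for the closed ball with centre $x_0$ and radius $r$. The metric projection $\pi_P$ onto a nonempty closed convex set $P$ is single-valued and continuous. The last inequality gives

$$\|z-s\|^q\ge d(s,P)^q+\mu\|z-\pi_P(s)\|^q,\qquad z\in P,\ s\in Y.\tag{2.1}$$

**Definition 2.2.** To *test* a point $y\in Y$ is to evaluate $T$ and the resolvent at $\bar y=\pi_K(y)$. The resulting *cut* and its *depth* are

$$H(y)=\{z\in K:\ D_g(z,T\bar y)\le D_g(z,\bar y),\ \ D_g(z,\operatorname{res}^g_{G,b}\bar y)\le D_g(z,\bar y)\},\qquad\rho(y)=d(y,H(y)).$$

Both inequalities are affine in $z$, so $H(y)$ is closed and convex. It contains $\Omega$.

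**Assumption 2.3.** The numbers $R>0$ and $\kappa\ge1$ satisfy:

(i) $\{z\in K:h(z)\le h(\hat x)\}\subset B_R$;

(ii) $d(y,\Omega)\le\kappa\rho(y)$ for all $y\in B_{2R}$.

This assumption is needed only for the rate. In a Hilbert space with $g=\frac12\|\cdot\|^2$, condition (i) says that $R\ge d(x_0,\Omega)$, and (ii) follows from the usual residual error bound (Corollary 5.1). We put $L=\sup_{z\in B_R}\|\nabla h(z)\|$.

## 3 Centering operator and test points

Fix $R>0$ and $\kappa\ge1$. Let $M$ be a finite-dimensional affine subspace containing $x_0$. Let $ds$ be Lebesgue measure on $\Lambda=M\cap B_{2R}$, normalized to total mass one; it is a point mass if $M=\{x_0\}$. Put $\gamma=2^{q+1}/\mu$. For a nonempty closed convex set $P\subset Y$ and $\delta>0$, define

$$Z_\delta(P)=\int_\Lambda e^{-\gamma(d(s,P)/\delta)^q}ds,\qquad
\operatorname{cen}_\delta(P)=\frac1{Z_\delta(P)}\int_\Lambda\pi_P(s)\,e^{-\gamma(d(s,P)/\delta)^q}ds.$$

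Set $Z_\delta(\emptyset)=0$. We have $Z_\delta(P)\le1$ and $\operatorname{cen}_\delta(P)\in P$. For $M=\{x_0\}$, the centre is the metric projection of $x_0$ onto $P$.

**Lemma 3.1.** *If $P'\subset P$ is closed and convex and $d(\operatorname{cen}_\delta(P),P')\ge\delta$, then $Z_\delta(P')\le\frac45Z_\delta(P)$.*

*Proof.* We may assume that $P'\ne\emptyset$. Put $y=\operatorname{cen}_\delta(P)$. By separation, there is $a\in Y^*$ with $\|a\|=1$ and $\langle a,z-y\rangle\le-\delta$ for all $z\in P'$. Let $\mathbb P$ be the probability on $\Lambda$ with density proportional to $e^{-\gamma(d(s,P)/\delta)^q}$. The bounded random variable $X(s)=\langle a,\pi_P(s)-y\rangle$ has mean zero.

For $t\in\mathbb R$ put

$$P_t=\{z\in P:\langle a,z-y\rangle\ge t\},\qquad\Psi(t)=Z_\delta(P_t)/Z_\delta(P).$$

The function $(s,t)\mapsto d(s,P_t)\in[0,\infty]$ is jointly convex. Marginals of log-concave functions are log-concave by Prékopa's theorem [27], so $\Psi$ is log-concave.

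If $X(s)\ge t$, then $d(s,P_t)=d(s,P)$. Hence $\Psi(t)\ge S(t):=\mathbb P(X\ge t)$. As for any real random variable, $\mathbb P(S(X)\le u)\le u$ for $0<u<1$. Jensen's inequality now gives

$$\ln\Psi(0)\ge\mathbb E\ln\Psi(X)\ge\mathbb E\ln S(X)\ge\int_0^1\ln u\,du=-1.\tag{3.1}$$

Let $E=\{X\ge-\delta/2\}$. If $s\notin E$, then every point of $P_0$ is at distance at least $\delta/2$ from $\pi_P(s)$. By (2.1) and the choice of $\gamma$,

$$\gamma(d(s,P_0)/\delta)^q\ge\gamma(d(s,P)/\delta)^q+2.$$

Thus $\Psi(0)\le\mathbb P(E)+e^{-2}(1-\mathbb P(E))$. Together with (3.1), this yields

$$(1-e^{-2})\mathbb P(E)\ge e^{-1}-e^{-2}>\tfrac15.$$

If $s\in E$, then every point of $P'$ is at distance at least $\delta/2$ from $\pi_P(s)$. The same use of (2.1) gives

$$Z_\delta(P')/Z_\delta(P)\le1-(1-e^{-2})\mathbb P(E)\le\tfrac45.\qquad\square$$

**Lemma 3.2.** *Let $j=\dim M$ and $\Delta=\min_{s\in\Lambda}d(s,P)$. For $0<\delta\le R$ and $\delta'\ge\delta$,*

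$$Z_\delta(P)\ge\Big(\frac\delta{4R}\Big)^je^{-\gamma(1+\Delta/\delta)^q},\qquad
Z_{\delta'}(P)\le\Big(\frac{\delta'}\delta\Big)^{qj}e^{\gamma(\Delta/\delta)^q}Z_\delta(P).$$

*Proof.* Let $s_0\in\Lambda$ attain $\Delta$, and put $\varphi=\gamma(d(\cdot,P)/\delta)^q$. For $0<t\le1$, the map $s\mapsto s_t=s_0+t(s-s_0)$ sends $\Lambda$ into itself. Therefore

$$Z_\delta(P)\ge t^j\int_\Lambda e^{-\varphi(s_t)}ds.$$

For $t=\delta/(4R)$ we have $d(s_t,P)\le\Delta+\delta$, which proves the first inequality. For $t=(\delta/\delta')^q$, convexity gives

$$\varphi(s_t)\le\varphi(s_0)+t\varphi(s)=\gamma(\Delta/\delta)^q+\gamma(d(s,P)/\delta')^q,$$

which proves the second. $\square$

The first procedure moves a given point closer to $\Omega$.

**Procedure Halve$(y,\sigma)$**, for $\sigma>0$. Test the points

$$t_1=y,\qquad t_{i+1}=\pi_{H(t_1)\cap\dots\cap H(t_i)}(y),$$

and return the first $t_i$ with $\rho(t_i)\le\sigma/(2\kappa)$.

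**Lemma 3.3.** *Halve always stops. If $d(y,\Omega)\le\sigma$, it makes at most $1+(2\kappa)^q/\mu$ tests, all within distance $\sigma$ of $y$. If moreover Assumption 2.3 holds and the output lies in $B_{2R}$, then the output is within distance $\sigma/2$ of $\Omega$.*

*Proof.* Every cut contains $\Omega$, so $\|t_i-y\|\le d(y,\Omega)$. If $t_i$ is not returned, then $\|t_{i+1}-t_i\|\ge\rho(t_i)>\sigma/(2\kappa)$. By (2.1),

$$\|t_{i+1}-y\|^q\ge\|t_i-y\|^q+\mu\big(\sigma/(2\kappa)\big)^q.$$

This proves the first two claims. The third follows from Assumption 2.3(ii). $\square$

The second procedure cuts a working set $P$ until nothing remains. When it meets a shallow cut far from $M$, it adds an approximate solution to $M$.

**Procedure Search$(\varepsilon)$**, for $0<\varepsilon\le R/2$. Start with $P=B_R$, $M=\{x_0\}$ and $j=0$. Put $\tau_i=\varepsilon^2/(i^2R)$ for $i\ge1$. While $P\ne\emptyset$, perform the following *pass*.

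Let $\Delta=\min_{s\in\Lambda}d(s,P)$. Let $\delta$ be the largest of the numbers $\varepsilon,2\varepsilon,4\varepsilon,\dots$ that does not exceed $\max\{\varepsilon,\Delta/(4\kappa)\}$. Test $y=\operatorname{cen}_\delta(P)$.

(a) If $\rho(y)\ge\delta$, replace $P$ by $P\cap H(y)$.

(b) If $\rho(y)<\delta$ and $\delta=\varepsilon$, replace $P$ by $P\cap\{z:\langle a_y,z-y\rangle\le-\varepsilon\}$. Here $a_y=\nabla h(y)/\|\nabla h(y)\|$, with $a_y=0$ if $\nabla h(y)=0$.

(c) If $\rho(y)<\delta$ and $\delta>\varepsilon$, increase $j$ by one. Starting from $y$, call Halve with $\sigma=\Delta/4,\Delta/8,\dots$ as long as $\sigma>\tau_j$, each call starting from the preceding output. Let $p_j$ be the last output, and replace $M$ by $\operatorname{aff}(M\cup\{p_j\})$.

The half-spaces in (b) need not contain $\Omega$. They are used only inside Search.

**Lemma 3.4.** *Let Assumption 2.3 hold, let $\dim\Omega\le k<\infty$, and put $\Theta=(k+1)(k+\kappa^q)$.*

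(i) *Case (c) occurs $J\le3k+2$ times.*

(ii) *Search stops after at most $c_1\Theta\log_2((J+1)R/\varepsilon)$ tests.*

(iii) *If $z\in B_R$ belongs to $H(y)$ for every point $y$ tested, then $h(\hat x)-h(z)\le2\kappa L\varepsilon$.*

*Proof.* (i) Consider a pass of type (c). Since $y\in P\subset B_R$ and $x_0\in M$, we have $\Delta\le R$ and $\pi_M(y)\in B_{2R}$. Hence $d(y,M)\ge\Delta$. Also $2\varepsilon\le\delta\le\Delta/(4\kappa)$, so $d(y,\Omega)\le\Delta/4$.

By induction on the calls and Lemma 3.3, all points tested by Halve stay within $\Delta/2$ of $y$, and so lie in $B_{2R}$. The same induction shows that each call starts within distance $\sigma$ of $\Omega$. Consequently, with $M$ taken before its enlargement,

$$p_j\in B_{2R},\qquad d(p_j,\Omega)\le\tau_j,\qquad d(p_j,M)\ge\Delta/2\ge4\varepsilon.\tag{3.2}$$

Put $m=k+1$, $e_i=p_i-x_0$ and $V=\operatorname{span}(\Omega-x_0)$. Then $\dim V\le m$ and $d(e_i,V)\le\tau_i$. By (3.2) and the Hahn–Banach theorem, there are norm-one functionals $f_i$ that vanish at $e_1,\dots,e_{i-1}$ and satisfy $f_i(e_i)\ge4\varepsilon$.

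Suppose that (c) occurs $3m$ times. The $2m\times2m$ matrix $A=(f_i(e_l))_{m<i,l\le3m}$ is triangular, so $\det A\ge(16\varepsilon^2)^m$. Its entries have modulus at most $2R$, so its singular values are at most $4mR$.

Replacing each $e_l$ by a nearest point of $V$ produces a matrix of rank at most $m$ and changes each entry by at most $\tau_m$. Thus the $m$ smallest singular values of $A$ are at most $2m\tau_m$. Hence

$$\det A\le(8m^2R\tau_m)^m=(8\varepsilon^2)^m,$$

a contradiction.

(ii) Put $\ell=\log_2(R/\varepsilon)\ge1$. Consider $n$ consecutive passes that begin with the same subspace $M$, of dimension $j$. Denote their initial data by $P^i,\Delta_i,\delta_i$, and put $Z^i=Z_{\delta_i}(P^i)$.

The sets $P^i$ decrease, so $\delta_i$ is nondecreasing. It lies in $[\varepsilon,R]$ and therefore increases at most $\ell$ times. The choice of $\delta_i$ also gives $\Delta_i/\delta_i\le8\kappa$.

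For $i<n$, pass $i$ is of type (a) or (b), so $P^{i+1}$ is at distance at least $\delta_i$ from the tested centre. If $\delta_{i+1}=\delta_i$, Lemma 3.1 gives $Z^{i+1}\le\frac45Z^i$. Otherwise, Lemma 3.2 gives

$$Z^{i+1}\le Z_{\delta_{i+1}}(P^i)\le(\delta_{i+1}/\delta_i)^{qj}e^{\gamma(8\kappa)^q}Z^i.$$

Multiplying these estimates, and using $Z^1\le1$ and the lower bound of Lemma 3.2, we obtain

$$2^{-j(\ell+2)}e^{-\gamma(9\kappa)^q}\le Z^n\le(4/5)^{n-1-\ell}\,2^{qj\ell}\,e^{\gamma(8\kappa)^q\ell}.$$

Therefore $n\le c_2(j+\kappa^q)\ell\le3c_2(k+\kappa^q)\ell$. By (i), at most $3k+3$ subspaces occur.

Each pass of type (c) also makes at most $\log_2(R/\tau_J)=2\log_2(JR/\varepsilon)$ calls to Halve. Each call costs at most $1+(2\kappa)^q/\mu$ tests. Adding these counts proves (ii).

(iii) The final set $P$ is empty, and $z$ survives every pass of type (a). So $z$ is removed in a pass of type (b). For the centre $y\in B_R$ of that pass, we have $\langle a_y,z-y\rangle>-\varepsilon$ and $d(y,\Omega)\le\kappa\varepsilon$. Convexity gives $h(z)\ge h(y)-L\varepsilon$. By convexity and Lemma 2.1(iv),

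$$h(y)-h(\hat x)\ge\langle\nabla h(\hat x),y-\hat x\rangle\ge\langle\nabla h(\hat x),y-\pi_\Omega(y)\rangle\ge-L\kappa\varepsilon.$$

Since $\kappa\ge1$, the claim follows. $\square$

**Definition 3.1.** Run Search$(\varepsilon_0)$, Search$(\varepsilon_1),\dots$ in succession, where

$$\varepsilon_0=\frac R2,\qquad\varepsilon_{i+1}=\frac{\varepsilon_i^2}{(J_i+1)^2R},$$

and $J_i$ is the number of passes of type (c) in run $i$. The *test sequence* $y_0,y_1,\dots$ for $(\kappa,R)$ lists all tested points in order, including those of Halve.

Every pass makes a test, and Halve always stops. Thus the test sequence is a well-defined infinite sequence even when the hypotheses of Lemma 3.4 fail. Its construction does not use $k$.

**Proposition 3.5.** *Under the hypotheses of Lemma 3.4, every $z\in B_R\cap H(y_0)\cap\dots\cap H(y_{n-1})$, $n\ge0$, satisfies*

$$h(\hat x)-h(z)\le6\kappa(k+1)LR\,\exp\Big(-\frac n{c_0\Theta}\Big).$$

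*Proof.* Put $\ell_i=\log_2(R/\varepsilon_i)$, $\ell_{-1}=0$ and $\lambda=\log_2(3k+3)$. By Lemma 3.4(i),

$$2\ell_i\le\ell_{i+1}\le2\ell_i+2\lambda,\qquad i\ge-1.$$

By Lemma 3.4(ii), run $i$ makes at most $c_1\Theta\ell_{i+1}/2$ tests. If $y_n$ belongs to run $I$, it follows that

$$n\le c_1\Theta\ell_{I+1}\le c_1\Theta(4\ell_{I-1}+6\lambda).$$

We always have $h(\hat x)-h(z)\le h(\hat x)\le LR$. If $I\ge1$, we can also apply Lemma 3.4(iii) to run $I-1$. In both cases,

$$h(\hat x)-h(z)\le LR\min\{1,2\kappa2^{-\ell_{I-1}}\}\le LR\,(2\kappa2^{-\ell_{I-1}})^{2/3}\le2\kappa LR\,2^{\lambda}\,2^{-n/(6c_1\Theta)}.$$

This is the assertion with $c_0=6c_1/\ln2$. $\square$

## 4 Main result

We now add the cuts of Section 3 to (1.2). We also project the inertial point onto $K$, so that $Tu_n$ is always defined. This projection changes nothing when the inertial point lies in $K$, as (1.2) requires.

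**Theorem 4.1.** *Let $Y$ and $g$ be as in Section 2. Let $G,b$ satisfy Assumptions 2.1 and 2.2, let $T:K\to K$ be Bregman relatively nonexpansive, and let $\Omega\ne\emptyset$. Let $\{\theta_n\}$ be bounded, and let $\alpha_n,\beta_n\in[0,1]$ satisfy $\limsup\alpha_n(1-\beta_n)<1$. Given closed convex sets $S_n\supset\Omega$, define*

$$\begin{cases}
x_0=x_{-1}\in K,\\
u_n=\pi_K(x_n+\theta_n(x_n-x_{n-1})),\\
v_n=\nabla g^*(\alpha_n\nabla g(u_n)+(1-\alpha_n)\nabla g(Tu_n)),\\
w_n=\nabla g^*(\beta_n\nabla g(Tu_n)+(1-\beta_n)\nabla g(v_n)),\\
z_n=\operatorname{res}^g_{G,b}w_n,\\
C_n=\{z\in K:D_g(z,z_n)\le D_g(z,u_n)\},\\
Q_n=\{z\in K:\langle\nabla g(x_0)-\nabla g(x_n),z-x_n\rangle\le0\},\\
x_{n+1}=\operatorname{proj}^g_{C_n\cap Q_n\cap S_n}x_0.
\end{cases}\tag{4.1}$$

(i) *The sequence $\{x_n\}$ converges strongly to $\hat x=\operatorname{proj}^g_\Omega x_0$.*

(ii) *Take $S_n=H(y_0)\cap\dots\cap H(y_n)$, where $\{y_n\}$ is the test sequence for $(\kappa,R)$. If Assumption 2.3 holds and $\dim\Omega\le k<\infty$, then for all $n\ge0$,*

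$$D_g(\hat x,x_n)\le6\kappa(k+1)LR\,\exp\Big(-\frac n{c_0(k+1)(k+\kappa^q)}\Big),\tag{4.2}$$

*where $c_0$ depends only on $q$ and $\mu$.*

The choice $S_n=K$ recovers [8, Theorem 4.1]. Part (i) follows the usual hybrid argument [6–8], and the new assertion is part (ii). There, each iteration evaluates $T$ twice and the resolvent twice.

*Proof.* The proof has six steps.

**Step I.** *The sequence is well defined, and $\Omega\subset C_n\cap Q_n\cap S_n$.*

The three sets are closed and convex. With $\lambda_n=1-\alpha_n(1-\beta_n)$, we have $\liminf\lambda_n>0$ and

$$\nabla g(w_n)=(1-\lambda_n)\nabla g(u_n)+\lambda_n\nabla g(Tu_n).\tag{4.3}$$

For $p\in\Omega$, Lemmas 2.1(iii) and 2.2(ii) give

$$D_g(p,z_n)+D_g(z_n,w_n)\le D_g(p,w_n)\le D_g(p,u_n).\tag{4.4}$$

Hence $\Omega\subset C_n$. We have $Q_0=K$. If $\Omega\subset Q_n$, then $x_{n+1}$ exists, and Lemma 2.1(iv) gives $\Omega\subset Q_{n+1}$.

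**Step II.** *The sequences are bounded, and $\|x_{n+1}-x_n\|\to0$.*

By Lemma 2.1(iv), $x_n=\operatorname{proj}^g_{Q_n}x_0$. Since $\hat x$ and $x_{n+1}$ lie in $Q_n$,

$$D_g(\hat x,x_n)\le h(\hat x)-h(x_n),\qquad D_g(x_{n+1},x_n)\le h(x_{n+1})-h(x_n).\tag{4.5}$$

Thus $h(x_n)$ is nondecreasing and at most $h(\hat x)$. By Lemma 2.1, $\{x_n\}$ is bounded and $\|x_{n+1}-x_n\|\to0$. Since $x_n\in K$,

$$\|u_n-x_n\|\le2|\theta_n|\,\|x_n-x_{n-1}\|\to0.$$

By (4.4), Definition 2.1 and Lemma 2.1(ii), the sequences $\{Tu_n\}$, $\{w_n\}$ and $\{z_n\}$ are bounded.

**Step III.** *The residuals tend to zero.*

Since $x_{n+1}\in C_n$, we have $D_g(x_{n+1},z_n)\le D_g(x_{n+1},u_n)\to0$. Hence $\|z_n-u_n\|\to0$. The function $D_g(\hat x,\cdot)$ is uniformly continuous on bounded sets, so (4.4) gives

$$D_g(z_n,w_n)\le D_g(\hat x,u_n)-D_g(\hat x,z_n)\to0.$$

Therefore $\|z_n-w_n\|\to0$ and $\|w_n-u_n\|\to0$. Now (4.3) and Lemma 2.1(i) yield $\|Tu_n-u_n\|\to0$.

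**Step IV.** *Every weak cluster point $\bar x$ of $\{x_n\}$ lies in $\Omega$.*

Along a subsequence, $u_n\rightharpoonup\bar x$ and $z_n\rightharpoonup\bar x$. Definition 2.1 gives $\bar x\in F(T)$. For $v\in K$,

$$\Phi(v,z_n)\le-\Phi(z_n,v)\le\langle\nabla g(z_n)-\nabla g(w_n),v-z_n\rangle\to0.$$

Weak lower semicontinuity gives $\Phi(v,\bar x)\le0$. By Lemma 2.2(iii), $\bar x$ solves (1.1).

**Step V.** *Proof of (i).*

Each weak cluster point lies in $\Omega$ and satisfies $h(\bar x)\le h(\hat x)$, so it equals $\hat x$. Thus $x_n\rightharpoonup\hat x$, and

$$D_g(x_n,\hat x)=h(x_n)-h(\hat x)-\langle\nabla h(\hat x),x_n-\hat x\rangle\le-\langle\nabla h(\hat x),x_n-\hat x\rangle\to0.$$

By Lemma 2.1(i), $x_n\to\hat x$.

**Step VI.** *Proof of (ii).*

By Step II and Assumption 2.3(i), $x_n\in B_R$. By construction, $x_n\in H(y_i)$ for all $i<n$. Proposition 3.5 with $z=x_n$ and the first inequality in (4.5) give (4.2). $\square$

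We turn to the lower bound. A *deterministic method with $N$ evaluations* chooses $N$ points at which to evaluate $T$ and then returns a point. Each choice may depend in any way on the earlier answers.

**Theorem 4.2.** *Let $K=Y$ be an infinite-dimensional Hilbert space, $g=\frac12\|\cdot\|^2$ and $G=b=0$. Let $k,N\ge1$ be integers, and let $\kappa\ge2$. For every deterministic method with $N$ evaluations, there is a Bregman relatively nonexpansive mapping $T$ such that $\dim\Omega\le k$, Assumption 2.3 holds with this $\kappa$ and $R=1$, and the returned point $x$ satisfies*

$$\|x-\hat x\|\ge\frac1{5k}\exp\Big(-\frac N{k\kappa^2}\Big).\tag{4.6}$$

*Proof.* After a translation, we may assume that $x_0=e$ is a unit vector. Put

$$\nu=\sqrt{\kappa^2-1},\qquad t=1+\nu^{-2},\qquad m=\lceil N/k\rceil,\qquad\sigma=\frac{t^{-m/2}}{2k},\qquad\eta=2\sigma^2.$$

Let $r_i=k\eta t^{i/2}$ for $0\le i\le m$. Let $\lambda_i=r_{i-1}/\nu$ for $1\le i\le m$, and let $\lambda_{m+1}=r_0$. Then

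$$r_i^2=r_{i-1}^2+\lambda_i^2\ \ (1\le i\le m),\qquad r_m=\sigma,\qquad\sum_{i=1}^{m+1}\lambda_i^2=\sigma^2,\qquad k\eta\le\tfrac12.$$

**Step I.** *The answers.*

Add unused queries if necessary, and divide the queries into $k$ blocks of length $m$. After query $i$ of block $j$, choose a unit vector $e_{j,i}$ orthogonal to $e$, to all vectors chosen earlier, and to all queries made so far. At the end of the block, choose $e_{j,m+1}$ in the same way. Define

$$p_0=0,\qquad p_j=p_{j-1}+\eta e+\sum_{i=1}^{m+1}\lambda_ie_{j,i},\qquad\Omega_j=\operatorname{conv}\{p_0,\dots,p_j\}.$$

Let $y$ be query $i$ of block $j$, and let $p=\pi_{\Omega_{j-1}}(y)$. A repeated query receives its earlier answer. Otherwise, if $y=p$, answer $Ty=y$. In the remaining case put

$$w=\frac{y-p}{\|y-p\|},\qquad a=w-\nu e_{j,i},\qquad H_y=\{z:\langle a,z-p\rangle\le0\},$$

and answer with the reflection $Ty=2\pi_{H_y}(y)-y$. Since $e_{j,i}\perp w$, we have $\|a\|=\kappa$ and

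$$d(y,H_y)=d(y,\Omega_{j-1})/\kappa.\tag{4.7}$$

**Step II.** *Each $H_y$ contains $\Omega_k$.*

The projection inequality and $e_{j,i}\perp\Omega_{j-1}$ give $\Omega_{j-1}\subset H_y$. Now let $j\le l\le k$. The vector $w$ is orthogonal to $e_{j,i}$ and to every vector chosen later. Hence

$$\langle a,p_l-p\rangle\le\langle a,p_l-p_{j-1}\rangle\le\Big\|(l-j+1)\eta e+\sum_{i'<i}\lambda_{i'}e_{j,i'}\Big\|-\nu\lambda_i\le r_{i-1}-\nu\lambda_i=0.$$

**Step III.** *Two problems fit the answers.*

Let $\Omega$ be either $\Omega_{k-1}$ or $\Omega_k$, and set $T=2\pi_\Omega-I$ at all points not queried. By Step II, $F(T)=\Omega$ and $\|Ty-z\|\le\|y-z\|$ for all $y\in Y$ and $z\in\Omega$. By (4.7) at the queried points, and directly elsewhere,

$$d(y,\Omega)\le\frac\kappa2\|y-Ty\|=\kappa\rho(y),\qquad y\in Y.$$

Since $d(\cdot,\Omega)$ is weakly lower semicontinuous, $T$ is Bregman relatively nonexpansive. Since $0\in\Omega$, Assumption 2.3 holds with $R=1$.

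For $j<l\le k$,

$$\langle e-p_l,p_j-p_l\rangle=(l-j)\big(\sigma^2-\eta(1-l\eta)\big)\le0.$$

Thus $\pi_{\Omega_l}(e)=p_l$. The two nearest solutions $p_{k-1}$ and $p_k$ are at least $\sigma$ apart, while the method returns the same point for both problems. For one of them, the error is at least

$$\frac\sigma2\ge\frac1{4k}\exp\Big(-\frac{N/k+1}{2\nu^2}\Big).$$

Since $\nu^2\ge3\kappa^2/4\ge3$ and $e^{-1/6}>4/5$, this proves (4.6). $\square$

**Remark 4.3.** In the setting of Theorem 4.2, let $1\le k\le\kappa^2$ and $\varepsilon\le(5k\kappa)^{-2}$. Then $(k+1)(k+\kappa^2)\le4k\kappa^2$. By (4.2) and (4.6), the least number of evaluations that guarantees $\|x-\hat x\|\le\varepsilon$ lies between two absolute multiples of

$$k\kappa^2\log(1/\varepsilon).$$

Taking $k=N$ in (4.6) shows that an error bound alone gives no uniform linear rate. Letting $\kappa\to\infty$ with $k=1$ shows that a bound on the dimension alone gives no uniform rate at all.

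## 5 Consequences

In a Hilbert space the usual error bound suffices, and lines contained in $\Omega$ do not count towards the dimension. Let $E=\{w:\Omega+\mathbb Rw\subset\Omega\}$, and put $W=x_0+E^\perp$.

**Corollary 5.1.** *Let $Y$ be a Hilbert space, $g=\frac12\|\cdot\|^2$, and $R>0$ with $R\ge d(x_0,\Omega)$. Suppose that $\dim(\Omega\cap W)\le k<\infty$ and that*

$$d(u,\Omega)\le\kappa_0\max\{\|u-Tu\|,\|u-\operatorname{res}^g_{G,b}u\|\},\qquad u\in K\cap B_{2R}.\tag{5.1}$$

*With $\kappa=1+2\kappa_0$, the algorithm of Theorem 4.1(ii) satisfies*

$$\|x_n-\hat x\|^2\le12\kappa(k+1)R^2\exp\Big(-\frac n{c_0(k+1)(k+\kappa^2)}\Big),$$

*where $c_0$ is an absolute constant. The dimension condition holds, in particular, if $\Omega$ is the intersection of a closed affine subspace with $k$ closed half-spaces.*

*Proof.* Let $y\in B_{2R}$ and $u=\pi_K(y)$. Then $u\in B_{2R}$. Since $H(y)=H(u)\subset K$, we have $\|y-u\|\le\rho(y)$ and $\rho(u)\le\rho(y)$. The two inequalities defining $H(u)$ describe half-spaces bounded by perpendicular bisectors, so the maximum in (5.1) is at most $2\rho(u)$. Hence $d(y,\Omega)\le(1+2\kappa_0)\rho(y)$, and Assumption 2.3 holds with $L=R$.

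Every closed convex set containing $\Omega$ is invariant under translation by $E$, and hence under reflection in $W$. The ball $B_R$ is also invariant under this reflection, and so are the half-spaces in case (b) when $y\in W$. The metric projection onto an invariant set maps $W$ into $W$. By induction, all test points and all subspaces $M$ lie in $W$.

It follows that $d(p_j,\Omega)=d(p_j,\Omega\cap W)$. In Lemma 3.4(i) we may therefore take $V=\operatorname{span}((\Omega\cap W)-x_0)$. This is the only place where $\dim\Omega$ was used, so (4.2) holds.

In the last case of the statement, $E$ has codimension at most $k$ in the direction space of the affine subspace. Thus $\dim(\Omega\cap W)\le k$. $\square$

Linear convergence can also be obtained without knowing any constants.

**Corollary 5.2.** *In the setting of Theorem 4.1, there is a rule for choosing $S_n$ that makes one test per iteration, uses none of $k,\kappa,R$, and has the following property. If $\dim\Omega<\infty$, and for every $R$ Assumption 2.3(ii) holds with some $\kappa$, then $D_g(\hat x,x_n)\le A\vartheta^n$ for some $A>0$ and $\vartheta\in(0,1)$.*

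*Proof.* Number the pairs $(\kappa,R)$ of positive integers by $m=0,1,\dots$. When $n+1$ is an odd multiple of $2^m$, make the next test of the $m$th test sequence. Let $S_n$ be the intersection of all cuts found so far.

By Lemma 2.1(ii) and the hypothesis, some pair satisfies Assumption 2.3. If its number is $m$, then $x_n$ lies in $B_R$ and in the first $\lfloor n/2^{m+1}\rfloor$ cuts of that sequence. Apply Proposition 3.5 and (4.5). $\square$

## 6 Examples

**Example 6.1.** Let $K=Y$ be a Hilbert space and $g=\frac12\|\cdot\|^2$. Let $A_1,A_2$ be bounded monotone linear operators whose sum $A$ has closed range and a $k$-dimensional kernel. For $f$ in the range of $A$, put

$$G(u,v)=\langle A_1u-f,v-u\rangle,\qquad b(u,v)=\langle A_2u,v\rangle.$$

Let $T=\pi_C$, where $C$ is a closed convex set whose interior meets $A^{-1}f$. Then $\Omega=C\cap A^{-1}f$ has dimension $k$.

For $r=\operatorname{res}^g_{G,b}u$ we have $Au-f=(I+A)(u-r)$. Since the range of $A$ is closed, $d(u,A^{-1}f)$ is bounded by a multiple of $\|u-r\|$. By the interior point condition, on each bounded set $d(\cdot,\Omega)$ is bounded by a multiple of $\max\{d(\cdot,C),d(\cdot,A^{-1}f)\}$ [10]. Thus (5.1) holds, and Corollary 5.1 applies whatever the boundary of $C$ looks like.

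**Example 6.2.** Let $K=Y=\ell^p$ with $1<p<\infty$, and let $g=\|\cdot\|^p/p$ and $G=b=0$. The scalar Bregman distance of $|\cdot|^p/p$ is comparable to the symmetric expression $(|s|+|t|)^{p-2}|s-t|^2$. Hence there is a constant $C_p$ with

$$D_g(u,v)+D_g(v,u)\le C_pD_g(u,v).$$

Suppose that $v=Tu$ is the Bregman projection of $u$ onto a closed half-space $H_u\not\ni u$. Then $v$ lies on the boundary of $H_u$, and $\xi=\nabla g(u)-\nabla g(v)$ is an outer normal. Therefore

$$\rho(u)=\frac{D_g(u,v)}{\|\xi\|}\ge\frac{\langle\xi,u-v\rangle}{C_p\|\xi\|}=\frac{d(u,H_u)}{C_p}.\tag{6.1}$$

Now let $f$ be convex and $1$-Lipschitz, with $\Omega=\{f\le0\}\ne\emptyset$ and $d(u,\Omega)\le\kappa_0\max\{f(u),0\}$. For $u\notin\Omega$, choose $f'(u)\in\partial f(u)$ and let $Tu$ be the Bregman projection of $u$ onto

$$H_u=\{z:f(u)+\langle f'(u),z-u\rangle\le0\}.$$

Let $T$ fix the points of $\Omega$. Outside $\Omega$ we have $\|u-Tu\|\ge d(u,H_u)\ge f(u)$, so $T$ is Bregman relatively nonexpansive. By (6.1), Assumption 2.3(ii) holds with $\kappa=\max\{1,C_p\kappa_0\}$. Thus (4.2) applies whenever $\Omega$ is finite-dimensional.

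**Example 6.3.** The power $\kappa^q$ in (4.2) cannot be lowered in $\ell^q$, $q\ge2$, even for $k=0$. We adapt the coordinate construction of [16].

Use the setting of Example 6.2 with $p=q$ and $x_0=0$. Let $0<\eta\le1/2$ and $t=(1-\eta^q)^{1/q}$. For signs $s_i=\pm1$, consider

$$\hat x=\sum_{i\ge0}s_i\eta t^ie_i.$$

The sum $\hat x^{(n)}$ of the terms with $i<n$ satisfies $\|\hat x-\hat x^{(n)}\|=t^n$.

Let $y$ be query number $n$, $0\le n<N$, of a deterministic method. Choose $s_n$ so that $s_ny(n)\le0$, where $y(n)$ is the $n$th coordinate. There are two cases.

- If $\|y-\hat x^{(n)}\|\le2t^n$, take $H_y=\{z:s_nz(n)\ge\eta t^n\}$.
- Otherwise, take a half-space $H_y$ that contains the ball of radius $t^n$ about $\hat x^{(n)}$ and has distance $\|y-\hat x^{(n)}\|-t^n$ from $y$.

Answer $Ty=\operatorname{proj}^g_{H_y}y$, repeating the earlier answer for a repeated query. For every choice of the later signs, $\hat x\in H_y$ and $d(y,H_y)\ge\frac\eta3\|y-\hat x\|$.

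At all other points $y\ne\hat x$, use a half-space that contains $\hat x$ and has distance $\|y-\hat x\|$ from $y$. Put $T\hat x=\hat x$. Then $T$ is Bregman relatively nonexpansive and $\Omega=\{\hat x\}$. By (6.1), Assumption 2.3 holds with $R=1$ and $\kappa=3C_q/\eta$.

Reversing all signs with $i\ge N$ moves $\hat x$ by $2t^N$ and changes no answer. For one of the two problems, the error is therefore at least

$$t^N\ge e^{-N\eta^q}=\exp\big(-(3C_q)^qN/\kappa^q\big).$$

## 7 Conclusion

One additional test point per iteration preserves the strong convergence of the inertial hybrid method. It makes the convergence linear when the cuts satisfy a linear error bound and the solution set is finite-dimensional. For deterministic methods, the exponent has the optimal order in infinite-dimensional Hilbert spaces when $\kappa\ge2$ and $1\le k\le\kappa^2$, and the power of $\kappa$ is optimal in $\ell^q$, $q\ge2$.

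Two questions remain open. For $k>\kappa^2$, our Hilbert space exponents differ by a factor of order $k/\kappa^2$. Also, each centre is an integral of metric projections over a set of dimension at most $3k+2$, and we have not analysed the arithmetic cost of approximating it.

## References

1. Blum, E., Oettli, W.: From optimization and variational inequalities to equilibrium problems. Math. Stud. 63, 123–145 (1994)
2. Haugazeau, Y.: Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes. Thèse, Université de Paris (1968)
3. Bauschke, H.H., Combettes, P.L.: A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces. Math. Oper. Res. 26, 248–264 (2001)
4. Nakajo, K., Takahashi, W.: Strong convergence theorems for nonexpansive mappings and nonexpansive semigroups. J. Math. Anal. Appl. 279, 372–379 (2003)
5. Bauschke, H.H., Combettes, P.L.: Construction of best Bregman approximations in reflexive Banach spaces. Proc. Am. Math. Soc. 131, 3757–3766 (2003)
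6. Matsushita, S., Takahashi, W.: A strong convergence theorem for relatively nonexpansive mappings in a Banach space. J. Approx. Theory 134, 257–266 (2005)
7. Reich, S., Sabach, S.: Two strong convergence theorems for Bregman strongly nonexpansive operators in reflexive Banach spaces. Nonlinear Anal. 73, 122–135 (2010)
8. Alansari, M., Farid, M., Ali, R.: An inertial iterative algorithm for generalized equilibrium problems and Bregman relatively nonexpansive mappings in Banach spaces. J. Inequal. Appl. 2022, 11 (2022)
9. Uba, M.O.: Strong convergence for countable generalized Bregman nonexpansive-type mappings with equilibrium and variational inequality constraints. arXiv:2608.04427 (2026)
10. Bauschke, H.H., Borwein, J.M.: On projection algorithms for solving convex feasibility problems. SIAM Rev. 38, 367–426 (1996)
11. Bargetz, C., Medjic, E.: On the rate of convergence of iterated Bregman projections and of the alternating algorithm. arXiv:1905.00605 (2019)
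12. Pang, C.H.J.: First order constrained optimization algorithms with feasibility updates. arXiv preprint (2015)
13. Barros, P., Guigues, V., Behling, R., Santos, L.-R.: New operator designs for Halpern iterations with explicit rates under Hölder error bounds. arXiv:2601.14451 (2026)
14. Deutsch, F., Hundal, H.: The rate of convergence of Dykstra's cyclic projections algorithm: the polyhedral case. Numer. Funct. Anal. Optim. 15, 537–565 (1994)
15. Davis, D., Jiang, L.: A local nearly linearly convergent first-order method for nonsmooth functions with quadratic growth. Found. Comput. Math. 25 (2025)
16. Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
17. Grünbaum, B.: Partitions of mass-distributions and of convex bodies by hyperplanes. Pac. J. Math. 10, 1257–1261 (1960)
18. Lovász, L., Vempala, S.: The geometry of logconcave functions and sampling algorithms. Random Struct. Algorithms 30, 307–358 (2007)
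19. Nemirovskii, A.S., Nesterov, Yu.E.: Optimal methods of smooth convex minimization. USSR Comput. Math. Math. Phys. 25(2), 21–30 (1985)
20. DeVore, R., Petrova, G., Wojtaszczyk, P.: Greedy algorithms for reduced bases in Banach spaces. Constr. Approx. 37, 455–466 (2013)
21. Bauschke, H.H., Borwein, J.M., Combettes, P.L.: Essential smoothness, essential strict convexity, and Legendre functions in Banach spaces. Commun. Contemp. Math. 3, 615–647 (2001)
22. Butnariu, D., Resmerita, E.: Bregman distances, totally convex functions, and a method for solving operator equations in Banach spaces. Abstr. Appl. Anal. 2006, 84919 (2006)
23. Reich, S., Sabach, S.: A strong convergence theorem for a proximal-type algorithm in reflexive Banach spaces. J. Nonlinear Convex Anal. 10, 471–485 (2009)
24. Butnariu, D., Iusem, A.N., Zălinescu, C.: On uniform convexity, total convexity and convergence of the proximal point and outer Bregman projection algorithms in Banach spaces. J. Convex Anal. 10, 35–61 (2003)
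25. Borwein, J., Guirao, A.J., Hájek, P., Vanderwerff, J.: Uniformly convex functions on Banach spaces. Proc. Am. Math. Soc. 137, 1081–1091 (2009)
26. Pisier, G.: Martingales with values in uniformly convex spaces. Isr. J. Math. 20, 326–350 (1975)
27. Prékopa, A.: On logarithmic concave measures and functions. Acta Sci. Math. (Szeged) 34, 335–343 (1973)
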